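# The Number of Subsets Needed for Consistent Selection of Variables in High-dimensional Two-Group Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many subsets of variables must be examined to select the true variables in discriminant analysis of two normal populations with a common covariance matrix, when $p/n\to c\in(0,1)$. A procedure chooses subsets one after another. For each it learns the AIC, or equivalently the sample Mahalanobis distance, to a finite precision of $B\ge 4\log_2 n$ binary digits. The test-based criterion of Fujikoshi and Sakurai examines $p$ subsets besides the full set. We show that, if the covariance matrix and the true model are arbitrary, this number cannot be reduced even by one.

Suppose next that at most $s=\lfloor n^\gamma\rfloor$ variables are true, each having squared partial correlation at least $n^{b-1}$ with the group label, where $0\le\gamma<1$ and $0<b<1$, and that the squared distance between the groups is $\mathrm O(n)$. If $\gamma+2b>1$, the minimal number of subsets is $s\log_2(p/s)+\mathrm O(s)$. If $\gamma+2b\le 1$, $b\ge 1/3$ and $B=n^{\mathrm o(1)}$, it is $n^{1-2b+\mathrm o(1)}$. For $b<1/3$ and $\gamma+2b<1$ we obtain polynomial bounds which do not match.

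*AMS 2000 subject classification:* primary 62H30; secondary 62C20

*Key Words and Phrases:* Consistency, Discriminant analysis, Group testing, Lower bound, Selection of variables, Test-based criterion.

## 1. Introduction

We consider the search for the variables with nonzero coefficients in a linear discriminant function. Minimizing AIC or BIC directly requires the Mahalanobis distances of all $2^p$ subsets. Fujikoshi and Sakurai (2018), following Nishii et al. (1988), replaced this search by a test-based criterion $\mathrm{TC}_d$, which uses the full set and the $p$ subsets that omit one variable. They gave conditions for its consistency when $p$ is proportional to the sample size $n$. Such criteria are now called knock-one-out methods; see Oda et al. (2020) and Bai et al. (2023) for later developments. Their main attraction is the reduction from $2^p$ subsets to $p$. We ask how much further this reduction can go.

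The lower bounds known to us answer different questions. Kolar and Liu (2015) bound the sample size needed in discriminant analysis. For regression, Foster et al. (2015) and Gao and Aragam (2025) give computational barriers which rest on complexity assumptions. Arias-Castro et al. (2013) and Price and Woodruff (2013) bound the number of adaptive *linear* measurements needed to recover a sparse vector. Zhou et al. (2014) used ideas from group testing to construct feature selection methods. However, the usual counting bound of group testing does not apply directly here, since a Mahalanobis distance is not a binary answer. Moreover, all the distances are nonlinear functions of one sample, so a procedure can cancel noise by comparing them.

We prove two lower bounds. The first comes from an example, with an ill-conditioned covariance matrix, in which each distance conveys only one bit about the true model, whatever finite precision is prescribed. It shows that $\mathrm{TC}_d$ examines exactly the smallest possible number of subsets.

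The second holds even for one true variable and an identity covariance matrix. Let the squared partial correlation of that variable be of order $n^{b-1}$, and let each distance be read to $n^{\mathrm o(1)}$ digits. Then polynomially many subsets are necessary for $b<1/2$, whereas $\log_2p+\mathrm O(1)$ suffice for $b>1/2$. A block version of $\mathrm{TC}_d$ attains the resulting exponent when $1/3\le b<1/2$.

Section 2 defines the procedures under study. The lower bounds are stated in Section 3, and the block criterion in Section 4. Section 5 discusses what remains open. The theorems are proved in the Appendix.

## 2. Subset-based Procedures

We observe independent samples of sizes $n_1,n_2$ from $\mathrm N_p(\boldsymbol\mu^{(1)},\boldsymbol\Sigma)$ and $\mathrm N_p(\boldsymbol\mu^{(2)},\boldsymbol\Sigma)$, where $\boldsymbol\Sigma$ is positive definite. Put $n=n_1+n_2\ge p+2$, $g^2=n_1n_2/n$ and $\omega=\{1,\dots,p\}$. The true model $j_*$ is the support of $\boldsymbol\beta=\boldsymbol\Sigma^{-1}(\boldsymbol\mu^{(1)}-\boldsymbol\mu^{(2)})$, and $p_*=|j_*|$.

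For $j\subset\omega$, let $\Delta_j$ and $D_j$ be the population and sample Mahalanobis distances based on the variables in $j$. Both are zero for $j=\emptyset$. We write $\Delta=\Delta_\omega$ and $(-i)=\omega\setminus\{i\}$. Define

$$V_j=\frac{g^2D_j^2}{n-2},\qquad U_j=\frac{V_j}{1+V_j}\in[0,1).$$

The usual criteria are functions of these numbers. For example,

$$\mathrm{AIC}_j-\mathrm{AIC}_\omega=n\log\frac{1-U_j}{1-U_\omega}-2(p-|j|),\qquad
\mathrm{TC}_d=\Big\{i:\ n\log\frac{1-U_{(-i)}}{1-U_\omega}>d\Big\}.$$

A **$(Q,B)$-procedure** is given the first $B$ binary digits of $U_\omega$. It then chooses at most $Q$ subsets $j$ in succession, receives the first $B$ binary digits of each $U_j$, and outputs a model $\widehat j$. Each choice may depend on the earlier answers and on independent random numbers. There is no restriction on computation. The procedure is *nonadaptive* if its subsets are chosen in advance. Stepwise, branch-and-bound and stochastic searches driven by values of AIC or BIC are of this form, and $\mathrm{TC}_d$ is nonadaptive with $Q=p$.

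We measure the strength of variable $i$ by

$$\lambda_i=\frac{n g^2(\Delta^2-\Delta_{(-i)}^2)}{n+g^2\Delta^2}. \tag{2.1}$$

This is $n$ times its squared partial correlation with the group label. Fix $\kappa\ge1$, and let $\Theta(s,\lambda)$ be the set of parameters such that

$$1\le p_*\le s,\qquad \Delta^2\le\kappa n,\qquad \lambda_i\ge\lambda\ \text{ for all } i\in j_*.$$

A procedure is *consistent on* $\Theta(s,\lambda)$ if $\inf_{\Theta(s,\lambda)}P(\widehat j=j_*)\to1$. For given $B$, let $Q_*(s,\lambda)$ be the least $Q$ for which some $(Q,B)$-procedure makes this infimum at least $2/3$. All our upper bounds on $Q_*$ come from consistent procedures.

## 3. Lower Bounds under High-dimensional Framework

We use the following assumptions.

A1 (Framework): $n\to\infty$, $p/n\to c\in(0,1)$ and $n_i/n\to\pi_i>0$, $i=1,2$.

A2 (Signal): $\lambda=n^b$ for a fixed $0<b<1$.

If $\Delta^2\asymp p$ and $\Delta^2-\Delta^2_{(-i)}\asymp p^b$, then $\lambda_i\asymp n^b$. Thus $b$ is the exponent in assumption A5 of Fujikoshi and Sakurai (2018). For the precision we consider:

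B1: $4\log_2n\le B<\infty$.

B2: $B=n^{\mathrm o(1)}$.

In group testing (see Aldridge et al. 2019) there is an unknown defective set $j\subset\omega$. A test of $K\subset\omega$ reveals only whether $K\cap j$ is empty. Our first result says that a Mahalanobis distance may be no more useful than such a test.

**Theorem 3.1.** *Let $n\ge p+2$, $\Delta>0$, $\delta>0$ and $B<\infty$. For each nonempty $j\subset\omega$ there is a parameter with true model $j$, Mahalanobis distance $\Delta$, and $\Delta^2-\Delta_{(-i)}^2\ge\Delta^2/2$ for all $i\in j$, such that the corresponding laws $P_j$ have the following property.*

*For every $(Q,B)$-procedure there is a randomized group testing algorithm with at most $Q$ tests which identifies each nonempty defective set $j$ with probability at least $P_j(\widehat j=j)-\delta$. The algorithm is nonadaptive if the procedure is. In particular, for any family $\mathcal J$ of nonempty subsets,*

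$$\min_{j\in\mathcal J}P_j(\widehat j=j)\le\frac{2^Q}{|\mathcal J|}+\delta. \tag{3.1}$$

Take $\Delta=1$. Then $\lambda_i\asymp n$ for every true variable, so these parameters satisfy the signal condition for all large $n$.

**Corollary 3.1.** *Suppose that* A1 *and* A2 *hold and that $B$ is finite.*

1. *For large $n$, $Q_*(p,\lambda)\ge p$ and $Q_*(s,\lambda)\ge s\log_2(p/s)-1$.*
2. *If $\liminf s/p>0$, no nonadaptive procedure with $Q<p$ is consistent on $\Theta(s,\lambda)$.*

Part 1 follows from (3.1) as $\delta\to0$, with $|\mathcal J|=2^p-1$ or $|\mathcal J|=\binom ps\ge(p/s)^s$.

For part 2 we use a theorem of Aldridge (2019). If each of $p$ items is defective independently with a fixed probability $\pi\in(0,1)$, then every nonadaptive algorithm with fewer than $p$ tests has average error probability at least some $\epsilon(\pi)>0$. For $\pi<\liminf s/p$, the defective set has between $1$ and $s$ elements with probability tending to one. Theorem 3.1 now gives the assertion.

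The second obstruction is sampling noise, and it requires no correlation among the variables. Let $\boldsymbol e_i$ be the $i$th coordinate vector, and let $P^{(i)}$ be the law with

$$\boldsymbol\Sigma=\mathbf I_p,\qquad \boldsymbol\mu^{(1)}=-\boldsymbol\mu^{(2)},\qquad \boldsymbol\mu^{(1)}-\boldsymbol\mu^{(2)}=g^{-1}\sqrt{2\lambda}\,\boldsymbol e_i .$$

Under A1 and A2 this parameter belongs to $\Theta(1,\lambda)$ for large $n$.

**Theorem 3.2.** *Suppose that* A1, A2 *and* B1 *hold, and that*

$$\frac{(Q+1)B\lambda^2}{p}\to0,\qquad \frac{(Q+1)^2B\lambda}{p}\to0. \tag{3.2}$$

*Then, uniformly over all $(Q,B)$-procedures,*

$$\frac1p\sum_{i=1}^pP^{(i)}(\widehat j=\{i\})\to0.$$

## 4. Block Test-based Criterion

We now omit several variables at a time. The criterion depends on $s$ and $\lambda$ through

$$d=\frac{\lambda}{\log n},\qquad k=\min\Big\{\lceil p/s\rceil,\ \big\lfloor (d/\log n)^2\big\rfloor\Big\}.$$

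Declare a nonempty set $K$ *positive* if

$$F_K=(n-p-1)\Big\{\frac{1-U_{\omega\setminus K}}{1-U_\omega}-1\Big\}>|K|+d, \tag{4.1}$$

where the statistic is evaluated from the available digits.

The search is binary splitting, as in Hwang (1972). Divide $\omega$ into $\lceil p/k\rceil$ blocks of size at most $k$, and treat each block as follows.

1. If the block is empty, stop. Otherwise test it, and stop if it is not positive.
2. Test one half of the block. Keep that half if it is positive, and otherwise keep the other half. Continue halving until one variable remains.
3. Select that variable, remove it from the block, and return to step 1.

We call this criterion BTC. It is terminated if it would exceed the number of subsets in (4.2).

**Theorem 4.1.** *Suppose that* A1, A2 *and* B1 *hold, and let $1\le s\le p$. Then* BTC *is consistent on $\Theta(s,\lambda)$ and examines at most*

$$s\log_2(p/s)+4s+\frac{2p(\log n)^4}{\lambda^2} \tag{4.2}$$

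*subsets. The version with blocks of size one, which tests every variable once, examines $p$ subsets and is consistent on $\Theta(p,\lambda)$.*

The version with blocks of size one is the criterion of Fujikoshi and Sakurai with a particular constant. Combining the three theorems gives the following.

**Corollary 4.1.** *Suppose that* A1, A2 *and* B1 *hold. Then $Q_*(p,\lambda)=p$ for all large $n$. Further, let $s=\lfloor n^\gamma\rfloor$ with $0\le\gamma<1$.*

1. *If $\gamma+2b>1$, then $Q_*(s,\lambda)=s\log_2(p/s)+\mathrm O(s)$.*
2. *If $\gamma+2b\le1$, $b\ge1/3$ and* B2 *holds, then $Q_*(s,\lambda)=n^{1-2b+\mathrm o(1)}$.*
3. *If $\gamma+2b\le1$, $b<1/3$ and* B2 *holds, then*
$$n^{\max\{\gamma,\,(1-b)/2\}-\mathrm o(1)}\le Q_*(s,\lambda)\le n^{1-2b+\mathrm o(1)}.$$

Indeed, under B2 condition (3.2) holds for $Q\le n^\alpha$ whenever $0\le\alpha<\min\{1-2b,(1-b)/2\}$. This minimum equals $1-2b$ exactly when $b\ge1/3$.

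## 5. Concluding Remarks

Without a restriction on the true model, the $p$ subsets used by $\mathrm{TC}_d$ are exactly the minimum. Among consistent nonadaptive procedures they remain the minimum even if only a small fixed fraction of the variables can be true.

Fujikoshi and Sakurai conjectured that their condition $b>3/4$ can be weakened to $b>1/2$. By Theorem 4.1, any $b>0$ suffices for consistency with a suitable constant. The value $b=1/2$ is nevertheless a boundary: under B1 and B2, it separates logarithmic from polynomial search for a single true variable.

The results have three limitations. First, we have not determined the exponent when $b<1/3$ and $\gamma+2b<1$; we conjecture that it is still $1-2b$. Second, the covariance matrices in Theorem 3.1 become more ill-conditioned as $B$ grows, so a bound on the condition number might allow savings. Third, we count subsets and not arithmetic operations. Methods which inspect the coefficient vector or the raw data, such as the Lasso, are not covered.

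## Appendix: Proofs of Theorems 3.1, 3.2 and 4.1

### A1. Preliminary Lemmas

Below, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. We omit boldface. The first lemma collects known results.

**Lemma A1.**

1. (Fujikoshi et al. 2010; see also Lemma A1 of Fujikoshi and Sakurai 2018.) *$V_\omega$ is distributed as $\chi^2_p(g^2\Delta^2)/\chi^2_{n-p-1}$. For $j=\omega\setminus K$, the unrounded statistic $F_K/(n-p-1)$ is distributed, given $V_j$, as*
$$\frac{\chi^2_{|K|}(\nu)}{\chi^2_{n-p-1}},\qquad \nu=\frac{g^2(\Delta^2-\Delta_j^2)}{1+V_j}.$$
*In each ratio the numerator and denominator are independent.*
2. (Birgé 2001.) *For $t>0$,*
$$P\{|\chi^2_m(\nu)-m-\nu|>2\sqrt{(m+2\nu)t}+2t\}\le2e^{-t}.$$
3. (Laurent and Massart 2000.) *If $X_l$ are independent $\chi_1^2$ variates and $w_l\ge0$, then for $t>0$,*
$$P\Big\{\Big|\sum_l w_l(X_l-1)\Big|>2\|w\|\sqrt t+2t\max_lw_l\Big\}\le2e^{-t}.$$

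The next lemma says that, after a few directions are damped, every matrix in a given linear space has its mass spread over many directions. It is a matrix version of the leverage-reducing reweighting of Cohen et al. (2015). Separating quadratic forms into low-rank and regular parts is also a known device; see De et al. (2014).

**Lemma A2.** *Let $\mathcal M$ be a linear space of symmetric $p\times p$ matrices, of dimension at most $q$, and let $L>0$. There is a matrix $C$ with $0\preceq C\preceq I$ and $\operatorname{tr}(I-C)\le qL$ which has the following property. If $M_1,\dots,M_r\in\mathcal M$ are orthonormal for the form $\operatorname{tr}(MCN)$, then*

$$\sum_{t=1}^r\|M_tC^{1/2}v\|^2\le\|v\|^2/L\quad\text{for all } v. \tag{A.1}$$

*Proof.* Fix $\tau>0$. For $C\succ0$, let $G(C)$ be the Gram matrix of a fixed basis of $\mathcal M$ for the inner product $\operatorname{tr}\{M(C+\tau I)N\}$. Since $G(C)\succeq G(0)\succ0$, the function

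$$L\log\det G(C)+\operatorname{tr}C-\log\det C$$

attains its minimum at some $C_\tau\succ0$. Let $(N_l)$ be an orthonormal basis of $\mathcal M$ for the inner product at $C_\tau$. The gradient there is $L\sum_lN_l^2+I-C_\tau^{-1}$, so

$$C_\tau+L\,C_\tau^{1/2}\Big(\sum_lN_l^2\Big)C_\tau^{1/2}=I.$$

Hence $C_\tau\preceq I$, $\operatorname{tr}(I-C_\tau)\le qL$ and $\sum_l\|N_lC_\tau^{1/2}v\|^2\le\|v\|^2/L$.

Let $C$ be a limit of $C_\tau$ along a sequence $\tau\to0$. Given $M_1,\dots,M_r$ as in the statement, write $M_t=\sum_l A_{tl}N_l$. Along this sequence $AA'\to I_r$, and

$$\sum_t\|M_tC_\tau^{1/2}v\|^2\le\|A\|^2\|v\|^2/L.$$

Passing to the limit gives (A.1). $\square$

A *strategy of length $q$* observes $z'A_1z,\dots,z'A_qz$ exactly, where $z\in\mathbb R^p$ and each symmetric matrix $A_t$ is a measurable function of the earlier observations. We call the observations its *transcript* and $(A_1,\dots,A_q)$ its *list*.

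**Lemma A3.** *Let $\theta\ge1$, $q$ and $H\ge q$ depend on $p$, with*

$$H\to\infty,\qquad \theta^4H/p\to0,\qquad\theta^2qH/p\to0 .$$

*Consider a strategy of length $q$ with at most $e^H$ possible lists. Let $\Pi_0$ and $\Pi_i$ be the laws of its transcript when $z\sim\mathrm N_p(0,I)$ and $z\sim\mathrm N_p(\theta e_i,I)$, respectively. Then, uniformly over such strategies,*

$$\frac1p\sum_{i=1}^p\sup_{\mathcal E}|\Pi_i(\mathcal E)-\Pi_0(\mathcal E)|\to0.$$

*Proof.* For most $i$ we shall move $z$ by nearly $\theta e_i$ without changing the transcript. Choose $L$ such that $L/H\to\infty$ and $\theta^2qL/p\to0$. All $\mathrm o(1)$ terms below are deterministic and uniform.

*Step 1. Notation for a fixed list.* Apply Lemma A2 to the span $\mathcal M$ of the list, and put $R=C^{1/2}$. Choose a maximal orthonormal family $M_1,\dots,M_r$ as in that lemma, so $r\le q$. Every member of $\mathcal M$ is a linear combination of the $M_t$ plus a matrix $M$ with $MR=0$. Put $T(z)=(z'M_tz)_{t\le r}$. It follows that

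$$h\in\operatorname{range}R,\ \ T(z+h)=T(z)\ \Longrightarrow\ \text{all forms in the list agree at $z$ and $z+h$}. \tag{A.2}$$

Let $M(a)=\sum_ta_tM_t$, and let $J(v)=(RM_1v,\dots,RM_rv)$. This $p\times r$ matrix is linear in $v$, and $J(v)a=RM(a)v$. Orthonormality, (A.1) and the Cauchy–Schwarz inequality give

$$\|RM(a)\|_F=\|a\|,\qquad\|RM(a)\|\le\frac{\|a\|}{\sqrt L},\qquad\|J(Rv)\|_F\le\frac{\|v\|}{\sqrt L}. \tag{A.3}$$

If $r=0$, the terms involving $a$ or $J$ below are absent.

*Step 2. An event which holds for all lists.* Write $z=\xi+\eta$ with $\xi,\eta$ independent $\mathrm N_p(0,I/2)$, and let $P$ denote their joint law. The law $\Pi_i$ is obtained by giving $\eta$ the mean $\theta e_i$. Put $w=J(\xi)'R\eta$. Let $\mathcal G$ be the event that, for every possible list,

$$\|J(z)'J(z)-I\|,\quad\|2J(\xi)'J(\xi)-I\|,\quad\|2J(\eta)'J(\eta)-I\|\ \le\ \tfrac14, \tag{A.4}$$

$$\|w\|^2\le4H,\qquad\|(I-C)\eta\|^2\le4qL. \tag{A.5}$$

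Fix a list and a unit vector $a$. By (A.3), $\|J(z)a\|^2$ is a weighted sum of $\chi_1^2$ variates whose weights sum to one and are at most $1/L$. By Lemma A1(3), it differs from $1$ by more than $1/8$ with probability at most $2e^{-L/400}$. The same holds for $\sqrt2\,\xi$ and $\sqrt2\,\eta$.

The unit sphere of $\mathbb R^r$ has a $1/4$-net with at most $9^r$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. Thus (A.4) fails for some list with probability at most $6e^H9^qe^{-L/400}\to0$.

Given $\xi$ with $\|J(\xi)\|\le1$, the vector $w$ is centered normal with covariance at most $I_r/2$. Also $\operatorname{tr}\{(I-C)^2\}\le qL$. Lemma A1(3) with $t=2H$ and a union bound over lists now give (A.5). Hence $P(\mathcal G)\to1$.

Put $\Gamma=2J(z)'J(\xi)$. On $\mathcal G$,

$$a'\Gamma a=\|J(z)a\|^2+\|J(\xi)a\|^2-\|J(\eta)a\|^2\ge\|a\|^2/2 .$$

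Therefore

$$\|\Gamma^{-1}\|\le2,\qquad\|J(\xi)\|\le1,\qquad\|J(z)\|\le2. \tag{A.6}$$

*Step 3. Averaging over $i$.* From now on we use the list realized at $z$, which does not depend on $i$. Define

$$u_i=\theta Ce_i,\qquad f_i=T(z+u_i)-T(z),\qquad \varepsilon_i=\|J(u_i)\|_F+L^{-1/2}.$$

We have $\sum_i\|J(u_i)\|_F^2=\theta^2\sum_t\|RM_tC\|_F^2\le\theta^2q$. For $a\in\mathbb R^r$,

$$a'f_i=2\theta\,\{RJ(z)a\}_i+\theta^2\{CM(a)C\}_{ii}.$$

On $\mathcal G$, it follows from (A.3) and (A.6) that

$$\sum_{i=1}^p(a'f_i)^2\le34\,\theta^4\|a\|^2. \tag{A.7}$$

Let

$$\Xi_i=H\varepsilon_i^2+\|f_i\|^2+(w'\Gamma^{-1}f_i)^2+\theta^2\|(I-C)e_i\|^2+\theta^2\{\eta'(I-C)e_i\}^2 .$$

Apply (A.7) to the coordinate vectors and to $a=(\Gamma^{-1})'w$, and use (A.5). On $\mathcal G$ this gives

$$\frac1p\sum_i\Xi_i=\mathrm O\Big(\frac HL+\frac{\theta^4H}p+\frac{\theta^2qL}p\Big)\le\delta_p^2$$

for a deterministic sequence $\delta_p\to0$. Put $\mathcal G_i=\mathcal G\cap\{\Xi_i\le\delta_p\}$. By Markov's inequality,

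$$\frac1p\sum_iP(\mathcal G_i^c)\le P(\mathcal G^c)+\delta_p\to0. \tag{A.8}$$

*Step 4. A displacement which preserves the transcript.* On $\mathcal G_i$ we seek $h=u_i+RJ(\xi)a$ with $T(z+h)=T(z)$. Expanding the quadratic forms turns this equation into

$$f_i+\Gamma a+\psi(a)=0,\qquad \psi(a)=2J(u_i)'J(\xi)a+J\big(RJ(\xi)a\big)'J(\xi)a .$$

By (A.3) and (A.6), $\psi$ is $2\varepsilon_i$-Lipschitz on the unit ball, and $\psi(0)=0$. For large $p$, the map $a\mapsto-\Gamma^{-1}\{f_i+\psi(a)\}$ is therefore a contraction of that ball into itself. Its unique fixed point satisfies

$$\|a\|\le4\|f_i\|=\mathrm o(1),\qquad |w'a|\le|w'\Gamma^{-1}f_i|+4\|w\|\varepsilon_i=\mathrm o(1). \tag{A.9}$$

Keep $\xi$ fixed and define $\Phi(\eta)=\eta+h$. By (A.2) and induction on the number of observations, the strategy has the same list and transcript at $z+h$ as at $z$.

*Step 5. Injectivity, Jacobian and density.* Suppose that two points $\eta,\tilde\eta$ of the $\xi$-section of $\mathcal G_i$ have the same image. Their transcripts then agree, and so do their lists. Consequently $\tilde\eta-\eta=RJ(\xi)v$, where $v=a-\tilde a$ and $\|v\|\le1$. Since $T(\xi+\tilde\eta)=T(\xi+\eta)$,

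$$\Gamma v+J\big(RJ(\xi)v\big)'J(\xi)v=0 .$$

This gives $\|v\|/2\le\|v\|^2/\sqrt L$, so $v=0$. Thus $\Phi$ is injective.

For a fixed list put $\Gamma_*=2J(z+h)'J(\xi)$. Then $\|\Gamma_*-\Gamma\|_F\le2\|J(h)\|_F\le2\varepsilon_i$, so $\Gamma_*$ is invertible. By the implicit function theorem and uniqueness, the root $a$ for this list is locally a smooth function of $\eta$. Let $\dot a$ be its derivative. Differentiating $T(z+h)=T(z)$ and multiplying on the right by $RJ(\xi)$ gives

$$\Gamma_*\{I_r+\dot aRJ(\xi)\}=\Gamma .$$

Hence the Jacobian of $\Phi$ satisfies

$$\big|\det\{I_p+RJ(\xi)\dot a\}\big|=\frac{|\det\Gamma|}{|\det\Gamma_*|}\ge\exp(-4\sqrt r\,\varepsilon_i)=1-\mathrm o(1). \tag{A.10}$$

Here we used $|\det(I_r+E)|\le\exp(\sqrt r\|E\|_F)$ and $r\varepsilon_i^2\le H\varepsilon_i^2\le\delta_p$.

Next, $\Phi(\eta)-\theta e_i=\eta+\zeta$, where $\zeta=RJ(\xi)a-\theta(I-C)e_i$. By (A.9) and the definition of $\mathcal G_i$,

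$$\|\Phi(\eta)-\theta e_i\|^2-\|\eta\|^2=2w'a-2\theta\,\eta'(I-C)e_i+\|\zeta\|^2=\mathrm o(1).$$

So the $\mathrm N_p(\theta e_i,I/2)$ density at $\Phi(\eta)$ is at least $1-\mathrm o(1)$ times the $\mathrm N_p(0,I/2)$ density at $\eta$.

Finally, let $\mathcal E$ be a measurable set of transcripts. Split the part of $\mathcal G_i$ with transcript in $\mathcal E$ according to the list, and change variables on each piece. The images are disjoint and have transcripts in $\mathcal E$. Using (A.10) and integrating over $\xi$, we get

$$\Pi_i(\mathcal E)\ge\{1-\mathrm o(1)\}\{\Pi_0(\mathcal E)-P(\mathcal G_i^c)\}.$$

The same inequality holds for the complement of $\mathcal E$. The lemma follows from (A.8). $\square$

### A2. Proof of Theorem 3.1

Let $x$ have distribution $\mathrm N_p(\Delta e_1/2,I)$ in the first group and $\mathrm N_p(-\Delta e_1/2,I)$ in the second. We construct every $P_j$ from one sample of $x$, whose law does not depend on $j$.

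Fix a nonempty $j$. Take numbers $w_i$ which vanish for $i\notin j$, and put

$$u_i=(w_i,\ \epsilon i,\ \epsilon^2i^2,\ \dots,\ \epsilon^{p-1}i^{p-1})',\qquad i=1,\dots,p,\quad\epsilon>0 .$$

For $K\subset\omega$ with $|K|=m\ge1$, consider the matrix with columns $u_i$, $i\in K$.

If $K$ meets $j$, the determinant of its first $m$ rows is a power of $\epsilon$ times a linear form in $(w_i)_{i\in j}$. This form is not zero, because its cofactors are nonzero multiples of Vandermonde determinants. We choose $(w_i)_{i\in j}$ outside the resulting finitely many hyperplanes. In particular, $w_i\ne0$ for $i\in j$, and $G=(u_1,\dots,u_p)$ is invertible.

If $K$ does not meet $j$, then $m\le p-1$, the first row is zero, and rows $2,\dots,m+1$ form a nonsingular matrix.

In either case, multiply on the right by the inverse of the nonsingular $m\times m$ block. The block becomes the identity and all later rows become $\mathrm O(\epsilon)$. Thus, as $\epsilon\to0$,

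$$E_K:=\operatorname{span}\{u_i:i\in K\}\longrightarrow
\begin{cases}\operatorname{span}(e_1,\dots,e_m),&K\cap j\ne\emptyset,\\ \operatorname{span}(e_2,\dots,e_{m+1}),&K\cap j=\emptyset .\end{cases} \tag{A.11}$$

Let the observed vector be $y=G^{-1}x$. Its Mahalanobis distance is $\Delta$. Also $\Sigma^{-1}=G'G$ and $\beta=\Delta G'e_1$, so its true model is $j$. For $i\in j$,

$$\Delta^2-\Delta_{(-i)}^2=\frac{\beta_i^2}{(\Sigma^{-1})_{ii}}=\frac{\Delta^2w_i^2}{\|u_i\|^2}\to\Delta^2 .$$

The rows of $G^{-1}$ indexed by $\omega\setminus K$ span $E_K^\perp$. Hence $D_{\omega\setminus K}$ is the sample Mahalanobis distance of the projection of the $x$-sample on $E_K^\perp$. This is almost surely a continuous function of that subspace. By (A.11), $U_{\omega\setminus K}$ converges almost surely to a limit which depends only on the $x$-sample, on $|K|$, and on whether $K$ meets $j$. The value $U_\omega$ depends on the $x$-sample alone.

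For $K\ne\omega$ the limit has a continuous distribution, so it is almost surely not a multiple of $2^{-B}$. For $K=\omega$ the value is identically zero. There are finitely many pairs $(j,K)$. Therefore, for small enough $\epsilon$, with probability at least $1-\delta$ all these values have the same first $B$ digits as their limits. Fix such an $\epsilon$, also small enough that $\Delta^2-\Delta_{(-i)}^2\ge\Delta^2/2$ for all $j$ and $i\in j$.

A group testing algorithm can now generate its own $x$-sample and run the procedure. When the procedure asks for $\omega\setminus K$, the algorithm tests $K$ and returns the digits of the corresponding limit. Under this coupling the two outputs agree with probability at least $1-\delta$. This proves the first assertion.

Given all its random numbers, the algorithm has at most $2^Q$ possible outputs. Its success probabilities over $\mathcal J$ therefore sum to at most $2^Q$, which gives (3.1). $\square$

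### A3. Proof of Theorem 3.2

Let $z$ be $g$ times the difference of the sample means, and let $S$ be the pooled sample covariance matrix. Under $P^{(i)}$ we have $z\sim\mathrm N_p(\theta e_i,I)$ with $\theta^2=2\lambda$. The matrix $S$ is independent of $z$, and its law does not depend on $i$.

Condition on $S$ and on the random numbers of the procedure. Each

$$V_j=z_j'\{(n-2)S_{jj}\}^{-1}z_j$$

is then a fixed quadratic form in $z$. After repeating a subset if it stops early, the procedure is a strategy of length $q=Q+1$. Its choices depend on at most $qB$ binary digits, so it has at most $e^H$ lists with $H=qB$.

By (3.2), Lemma A3 applies. The events $\{\widehat j=\{i\}\}$ are disjoint, and so

$$\frac1p\sum_i\Pi_i(\widehat j=\{i\})\le\frac1p\sum_i\Pi_0(\widehat j=\{i\})+\mathrm o(1)\le\frac1p+\mathrm o(1).$$

The $\mathrm o(1)$ term is uniform in the conditioning. Taking expectations completes the proof. $\square$

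### A4. Proof of Theorem 4.1

Fix $K$ with $1\le|K|\le(d/\log n)^2$, and put $j=\omega\setminus K$. All bounds below are uniform over $K$ and $\Theta(p,\lambda)$.

By Lemma A1(1) and (2) with $t=3\log n$, there is a constant $\kappa_1$ such that, with probability $1-\mathrm O(n^{-3})$,

$$1+V_j\le1+V_\omega\le\kappa_1(n+g^2\Delta^2)/n \tag{A.12}$$

and

$$F_K=\Big\{|K|+\nu+\mathrm O\big(\sqrt{(|K|+\nu)\log n}+\log n\big)\Big\}\Big\{1+\mathrm O\big(\sqrt{\log n/n}\big)\Big\}.$$

Now $|K|\le n$, $\sqrt{|K|\log n}=\mathrm o(d)$ and $\log n=\mathrm o(d)$. Hence

$$F_K-|K|=\nu\{1+\mathrm o(1)\}+\mathrm o(d). \tag{A.13}$$

By (A.12) and $\Delta^2\le\kappa n$, we have $(1-U_\omega)^{-1}=\mathrm O(n)$. Truncation to $B$ digits therefore changes $F_K$ by $\mathrm O(n^32^{-B})=\mathrm o(1)$, and (A.13) remains valid.

If $K\cap j_*=\emptyset$, then $\Delta_j=\Delta$ and $\nu=0$, so $K$ is not positive. If $i\in K\cap j_*$, then $\Delta_j\le\Delta_{(-i)}$. In this case (2.1) and (A.12) give $\nu\ge\lambda/\kappa_1$, and $K$ is positive because $d=\mathrm o(\lambda)$. Thus (4.1) decides correctly whether $K$ meets $j_*$, with probability $1-\mathrm O(n^{-3})$.

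Consider the run of BTC in which every test is answered correctly. It selects exactly $j_*$, and the sets that it tests are determined by $j_*$, so they are not random. Each true variable costs at most $1+\lceil\log_2k\rceil$ tests, and each block costs at most one more. For large $n$ the total is at most

$$\lceil p/k\rceil+s\,(1+\lceil\log_2k\rceil)\le s\log_2(p/s)+4s+\frac{2p(\log n)^4}{\lambda^2}=\mathrm O(n).$$

By a union bound, all tests of this run are answered correctly with probability $1-\mathrm O(n^{-2})$. On that event the actual run coincides with it.

The same union bound over the $p$ sets $K=\{i\}$ proves the last assertion. $\square$
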